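# SaddleFilter: Outlier-Robust Inference on a Regression Coefficient at Linear Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating one coefficient of a $d$-dimensional Gaussian linear regression after an adversary has replaced an $\epsilon$-fraction of the $n$ samples. The covariance is unknown and has condition number $\kappa$. For the whole coefficient vector, efficient algorithms with nearly linear sample size stop at error $\sqrt{\kappa\epsilon}$, and lower bounds indicate that they must. We show that a single coefficient escapes this barrier. A polynomial-time algorithm attains error $O(\kappa\epsilon+n^{-1/2})$ whenever $n\gtrsim d$ and $\kappa\epsilon\lesssim1$, which is minimax optimal for bounded $\kappa$. Low-degree and statistical query lower bounds match the term $\kappa\epsilon$. For every covariance, we also recover the clean-data $t$-interval asymptotically in the presence of $o(\sqrt n/\log n)$ arbitrary outliers, with $d$ proportional to $n$. The method adapts the reweighted Lagrangian that CoinDICE uses for off-policy evaluation.

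## 1 Introduction

A regression is often run to learn one number, such as a treatment effect, with the other covariates serving as controls. If some records have been corrupted, the analyst would like that number to remain accurate without collecting much more data than least squares needs.

Algorithmic robust statistics has mostly treated the whole coefficient vector, where it meets a computational obstacle. With Gaussian covariates of unknown covariance, error $O(\epsilon+\sqrt{d/n})$ is attainable in exponential time (Gao, 2020). The polynomial-time algorithm of Diakonikolas, Kong and Stewart (2019) has error $O(\epsilon\log(1/\epsilon))$ but uses $\tilde O(d^2/\epsilon^2)$ samples. With sample size nearly linear in $d$, the best known dependence on the corruption is $\sqrt{\kappa\epsilon}$, and statistical query (SQ) lower bounds support this rate (Diakonikolas, Kong and Stewart, 2019; Adil et al., 2026). Those bounds concern the error along a hidden random direction. For a prescribed coefficient, the efficiently attainable error was, to our knowledge, only known to lie between $\epsilon+n^{-1/2}$ and $\sqrt{\kappa\epsilon}+\sqrt{d/n}$.

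We close this gap using an idea from CoinDICE (Dai et al., 2020). That method writes a scalar defined by many estimating equations as the saddle value of a Lagrangian and then reweights the data. To first order, the value sees the weights through one number per sample, so its confidence interval needs only one degree of freedom. We use the same structure against an adversary. Outliers that cannot be detected efficiently move the primal and dual solutions by about $\sqrt{\kappa\epsilon}$, but the value responds to the *product* of these two errors. The remaining first-order effect is one-dimensional and can be filtered.

The resulting algorithm, *SaddleFilter*, has a deterministic guarantee for linear estimating equations (Theorem 1) and gives asymptotically exact confidence intervals (Theorem 2). A bounded-loss variant attains error $O(\kappa\epsilon+n^{-1/2})$ with no logarithmic factors (Theorem 3). The factor $\kappa$ disappears when $\epsilon$ is below $d^{-1/2}$, up to logarithms. We show that low-degree methods must pay it when $d\le n\ll\epsilon^2d^2$, and we prove a corresponding SQ bound (Theorem 4).

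## 2 Preliminaries

In the *Gaussian model*, the clean samples are i.i.d. with
$$x_i\sim N(0,\Sigma),\qquad y_i=x_i^\top\beta^*+\sigma\xi_i,$$
where $\xi_i\sim N(0,1)$ is independent of $x_i$. The parameters $\Sigma\succ0$, $\beta^*\in\mathbb R^d$ and $\sigma>0$ are unknown, and $\kappa$ is the condition number of $\Sigma$. Given $c\ne0$, the target is $\theta^*=c^\top\beta^*$. Write $\|v\|_M^2=v^\top Mv$. Errors are measured in units of
$$s=\sigma\|c\|_{\Sigma^{-1}},$$
so least squares on clean data has error of order $s/\sqrt n$.

An adversary inspects the clean data and arbitrarily replaces the samples in a set $B$ with $|B|\le k$. The bound $k=\epsilon n\ge1$ is known. Observed samples carry a tilde.

No estimator has error of smaller order than $s(\epsilon+n^{-1/2})$. Indeed, moving $\beta^*$ along $\Sigma^{-1}c$ can change $\theta^*$ by $ts$ at a per-sample KL divergence of $t^2/2$ and total variation at most $t/2$. The usual two-point argument then applies (Chen, Gao and Ren, 2018).

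Throughout, $C$ denotes a large universal constant, and $c_0,c_1$ denote small ones. We count arithmetic operations and treat eigenvector, linear programming and semidefinite programming routines as exact.

## 3 SaddleFilter

### 3.1 The Target as a Saddle Value

We develop the algorithm for general linear estimating equations. Each sample is a triple $(z_i,x_i,y_i)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, and $A=\sum_i z_ix_i^\top$ is invertible. Let $\beta^\circ$ solve $\sum_i z_i(y_i-x_i^\top\beta)=0$. Then $\theta^\circ=c^\top\beta^\circ$ is the saddle value of
$$\mathcal L(\beta,\tau)=c^\top\beta+\sum_i(z_i^\top\tau)(y_i-x_i^\top\beta).$$
With the dual solution $\tau^\circ=A^{-\top}c$,
$$\mathcal L(\beta,\tau)-\theta^\circ=-(\tau-\tau^\circ)^\top A(\beta-\beta^\circ).\tag{1}$$
We call $r_i^\circ=y_i-x_i^\top\beta^\circ$ and $a_i^\circ=z_i^\top\tau^\circ$ the primal and dual residuals. The derivative of the value in the weight of sample $i$ is $a_i^\circ r_i^\circ$.

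**Example (Regression):** Least squares has $z_i=x_i$. In just-identified instrumental variable regression, $z_i$ holds the instruments.

**Example (Policy evaluation):** Let $z_i=\phi_i$ and $x_i=\phi_i-\gamma\phi_i'$, where $\phi_i,\phi_i'$ are consecutive state-action features. Let $y_i$ be the reward and $c$ be $(1-\gamma)$ times the mean initial feature. Then $\mathcal L$ is the CoinDICE Lagrangian with a linear, sign-unconstrained correction ratio.

### 3.2 Computing the Weights

For weights $w\in[0,1]^n$ and scores $f\in\mathbb R_+^n$, define
$$\langle w,f\rangle=\sum_iw_if_i,\qquad \operatorname{top}_w(f)=\max_{|S|\le k}\sum_{i\in S}w_if_i.$$
To *shrink by $f$*, choose a maximizing set $S$ on which $w_if_i>0$, and multiply each $w_i$, $i\in S$, by $1-f_i/\max_{j\in S}f_j$.

SaddleFilter starts from $w=\mathbf 1$ and runs the following tests in order. When a test fires, it shrinks by that test's scores and returns to Test 1.

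**Test 1 (covariates).** This test is applied to the $\tilde x_i$ and likewise to the $\tilde z_i$. Let $M_w=\sum_iw_i\tilde x_i\tilde x_i^\top$. One of two versions is fixed in advance.

- *Spectral version.* Take a top eigenvector $v$ of $M_w$ and set $f_i=(v^\top\tilde x_i)^2$. Fire if $\operatorname{top}_w(f)>\langle w,f\rangle/2$.
- *Sparse version.* Put $q_i=\sqrt{w_i}M_w^{-1/2}\tilde x_i$. Maximize $\lambda=\sum_{ij}U_{ij}q_i^\top q_j$ over $U\succeq0$ with $\operatorname{tr}U\le1$ and $\sum_{ij}|U_{ij}|\le k$. Fire if $\lambda>1/2$, with scores
$$f_i=\tilde x_i^\top M_w^{-1/2}QM_w^{-1/2}\tilde x_i,\qquad Q=\lambda^{-1}\sum_{jl}U_{jl}q_jq_l^\top.$$

**Test 2 (primal).** Find $(b,h)\ne0$ such that $r_i=h\tilde y_i-\tilde x_i^\top b$ satisfies $\sum_iw_i\tilde z_ir_i=0$. Fire with scores $r_i^2$ if $\operatorname{top}_w(r^2)>4\nu\langle w,r^2\rangle$.

**Test 3 (dual).** Find $(\tau,g)\ne0$ such that $a_i=\tilde z_i^\top\tau$ satisfies $\sum_iw_i\tilde x_ia_i=gc$. Fire with scores $a_i^2$ if $\operatorname{top}_w(a^2)>4\nu\langle w,a^2\rangle$.

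Here $\nu>0$ is an input. The systems in Tests 2 and 3 have $d$ homogeneous equations in $d+1$ unknowns, so they always have nonzero solutions. When no test fires, we rescale to $h=g=1$ and return $\hat\theta=c^\top b$.

### 3.3 Confidence Interval Estimation

The first guarantee involves no probability. Put $M_x=\sum_ix_ix_i^\top$ and $M_z=\sum_iz_iz_i^\top$. Let $\alpha\in(0,1]$ be the least singular value of $M_z^{-1/2}AM_x^{-1/2}$. For least squares, $\alpha=1$.

**Assumption 1 (Small subsets).** There are $\nu\le\rho$ such that, whenever $|S|\le2k$:

- (a) $\sum_Sx_ix_i^\top\preceq\rho M_x$ and $\sum_Sz_iz_i^\top\preceq\rho M_z$;
- (b) $\sum_S(r_i^\circ)^2\le\nu\|r^\circ\|^2$ and $\sum_S(a_i^\circ)^2\le\nu\|a^\circ\|^2$.

**Assumption 2 (Design).** For the spectral version, $M_x$ and $M_z$ have condition number at most $K/2$. For the sparse version, $K=1$ and the hat matrix $\Pi_{ij}=x_i^\top M_x^{-1}x_j$ satisfies
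$$\max_i\Pi_{ii}+k\max_{i\ne j}|\Pi_{ij}|\le1/32,$$
as does the hat matrix of the $z_i$.

**Theorem 1 (Recovery of the clean value).** *Suppose the clean data satisfy Assumptions 1 and 2 with $K\rho\le\alpha^2/1600$. Whatever the adversary does, SaddleFilter stops after at most $2k$ updates, with $h,g\ne0$, and*
$$|\hat\theta-\theta^\circ|\le35\,\frac{K\nu}{\alpha}\,\|a^\circ\|\,\|r^\circ\|.$$
*Moreover, $\langle w,r^2\rangle^{1/2}$ and $\langle w,a^2\rangle^{1/2}$ equal $\|r^\circ\|$ and $\|a^\circ\|$ up to relative error $11\sqrt{K\nu}/\alpha$.*

The proof is in Appendix A.

**Remark (Heavy tails):** The theorem does not require a correct linear model. If both normalized residual vectors have bounded empirical $p$-th moments, Hölder's inequality gives $\nu=O(\epsilon^{1-2/p})$.

For least squares, define the clean and the filtered standard errors
$$\mathrm{se}^\circ=\frac{\|a^\circ\|\|r^\circ\|}{\sqrt{n-d}},\qquad \widehat{\mathrm{se}}=\sqrt{\frac{\langle w,a^2\rangle\langle w,r^2\rangle}{n-d}}.$$

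**Theorem 2 (Asymptotic coverage).** *In the Gaussian model, let $n\to\infty$ with $d\le c_0n$ and $k=o(\sqrt n/\log n)$. Let $\Sigma,\beta^*,\sigma,c$ vary arbitrarily with $n$. Run the sparse version with $\nu=12k\log n/n$. Then $(\hat\theta-\theta^\circ)/\mathrm{se}^\circ\to0$ and $\widehat{\mathrm{se}}/\mathrm{se}^\circ\to1$ in probability, and*
$$\mathbb P\big((\hat\theta-\theta^*)^2\le t\,\widehat{\mathrm{se}}^2\big)\to\mathbb P\big(\chi^2_{(1)}\le t\big)\qquad\text{for all }t\ge0.$$

The proof is in Appendix B. Thus $o(\sqrt n/\log n)$ outliers cost nothing asymptotically, in coverage or in width. By the lower bound in Section 2, intervals of width $O(s/\sqrt n)$ are impossible once $k/\sqrt n\to\infty$.

## 4 Finite-sample Analysis

For Gaussian data, Theorem 1 loses a factor $\log(1/\epsilon)$ through $\nu$ and needs $n\gtrsim\kappa d$. We remove both losses by working with the optimal values of a bounded loss. As in (1), an optimal value is affected only to second order by an error in the optimizer. We locate $\theta^*$ as the point where two such values, one on each side, agree.

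Fix a confidence parameter $L\ge1$ and put $\Lambda=L+\log n$. Define
$$\bar\kappa=\begin{cases}1&\text{if }\epsilon^2(d+\Lambda)\Lambda\le c_1,\\ \kappa&\text{otherwise.}\end{cases}$$
Use the sparse version of Test 1 in the first case and the spectral version in the second. The estimator has four steps.

1. **Weights.** Compute $w$ using Test 1 alone.

2. **Pilot solutions.** Let $\hat b$ minimize $\sum_iw_i|\tilde y_i-\tilde x_i^\top b|$. Let $\hat\tau$ minimize $\sum_iw_i|\tilde x_i^\top\tau|$ subject to $c^\top\tau=1$. Let $\hat\sigma_r$ and $\hat\sigma_a$ be the smallest integer powers of two that are at least twice the medians of $|\tilde y_i-\tilde x_i^\top\hat b|$ and $|\tilde x_i^\top\hat\tau|$, respectively. Set $\hat s=\hat\sigma_r/\hat\sigma_a$ and $\theta_0=c^\top\hat b$.

3. **Values.** For a large universal constant $H$, put
$$F_w(b)=\frac{H^2}{n}\sum_iw_i\Big(1-\cos\frac{\tilde y_i-\tilde x_i^\top b}{H\hat\sigma_r}\Big),\qquad P=\frac{M_w}{n\hat\sigma_r^2}.$$
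To evaluate $\hat G(\theta)$, start at $b=\hat b+(\theta-\theta_0)\hat\tau$. Compute the minimizer $p$ of $\nabla F_w(b)^\top p+\frac12\|p\|_P^2$ subject to $c^\top p=0$. If $\|p\|_P^2\le\epsilon$, return $F_w(b)$. Otherwise replace $b$ by $b+p$ and repeat.

4. **Bisection.** Start from $I=[\theta_0-100\hat s,\theta_0+100\hat s]$. At the midpoint $\theta$, keep the left half if $\hat G(\theta+\hat s)>\hat G(\theta-\hat s)$, and the right half otherwise. Once the length is at most $\hat s/n$, return the midpoint $\tilde\theta$.

**Theorem 3 (Sharp rate).** *In the Gaussian model, suppose $\bar\kappa\epsilon+(d+L)/n\le c_0$. With probability at least $1-e^{-L}$, for every choice of the adversary, the procedure runs in polynomial time and*
$$|\tilde\theta-\theta^*|\le Cs\Big(\bar\kappa\epsilon+\sqrt{L/n}\Big).$$

The proof is in Appendix C. The algorithm is not told $\kappa$, $\sigma$ or any bound on $\beta^*$.

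**Remark (All coordinates):** Run the procedure for $c=e_1,\dots,e_d$ and take a union bound. This estimates all of $\beta^*$, with error $O(\bar\kappa\epsilon+\sqrt{\log(2d)/n})$ in every standardized coordinate.

## 5 Information vs. Computation

The factor $\kappa$ has no statistical origin. In the sparse test, replace the semidefinite program by exhaustive search over $U=pp^\top$, where $p$ is a $k$-sparse unit vector. Lemma 2 below shows that this gives $K=1$ without Assumption 2. The proof of Theorem 3 then gives error $O(s(\epsilon+n^{-1/2}))$ for every $\Sigma$, in exponential time.

The next theorem shows that two standard classes of efficient algorithms must pay the factor. Let $c=e_1$, and let $P_0=N(0,I_{d+1})$ be the law of $(x,y)$ in a model with $\theta^*=0$ and $s=1$. A statistical query of tolerance $t$ returns the mean of a $[-1,1]$-valued function up to additive error $t$.

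**Theorem 4 (Lower bound).** *Let $\epsilon\le1/8$, $\kappa\ge8$ and $d\ge2$. There are laws $P_v$, indexed by unit vectors $v\in\mathbb R^{d-1}$, with the following properties.*

1. *Each $P_v$ is within total variation $\epsilon/2$ of a Gaussian model with condition number at most $\kappa$, $s\le1$ and $|\theta^*|\ge\min\{\kappa\epsilon,1\}/1024$.*
2. *Let $v$ be uniform, $D\ge1$ and $d\le n\le c_0\epsilon^2d^2/D^2$. Every polynomial $f$ of degree at most $D$ in $n$ samples satisfies*
$$|\mathbb E_v\mathbb E_{P_v}f-\mathbb E_{P_0}f|\le C\frac{D\sqrt n}{\epsilon d}\sqrt{\operatorname{Var}_{P_0}f}.$$
3. *If $C(1/\epsilon+\log d)\le D\le c_0\epsilon^2d$, no algorithm making $e^{D/2}$ statistical queries of tolerance $CD/(\epsilon d)$ distinguishes $P_0$ from every $P_v$ with probability $2/3$.*

The proof is in Appendix D. Except with probability $e^{-\epsilon n/6}$, the adversary can turn a clean sample into a sample from $P_v$. An estimator with error below $s\min\{\kappa\epsilon,1\}/2048$ would therefore distinguish $P_v$ from $P_0$.

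Take $D$ polylogarithmic, the usual proxy for polynomial time. For $\kappa\epsilon\lesssim1$, Theorems 3 and 4 then match up to constants throughout $Cd\le n\le\epsilon^2d^2/\operatorname{polylog}d$. At $n\asymp d$, they also show that the dependence on $\kappa$ begins at $\epsilon\approx d^{-1/2}$, up to logarithms.

## 6 Related Work

Robust regression with unknown covariance and nearly linear sample size was studied by Cherapanamjeri et al. (2020), Jambulapati et al. (2021), Pensia, Jog and Loh (2025) and Adil et al. (2026). Rohatgi and Syrgkanis (2022) treat general moment conditions. In this setting their guarantees concern the whole vector and scale as $\sqrt\epsilon$. Several of these algorithms run in nearly linear time, which ours do not.

Filtering goes back to Diakonikolas et al. (2016). Our pilot step, a covariate filter followed by a Lipschitz loss, follows Pensia, Jog and Loh. The sparse test uses the relaxation of d'Aspremont et al. (2007). Diakonikolas et al. (2025) developed stronger sparse singular value certificates and applied them to robust covariance estimation. Our hard instance adapts the conditional moment matching of Diakonikolas, Kong and Stewart and of Adil et al., making the hidden direction a confounder. Its analysis uses the methods of Mao and Wein (2021) and Feldman et al. (2017).

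Product remainders such as (1) are familiar from debiased estimation (Zhang and Zhang, 2014; Chernozhukov et al., 2018) and profile likelihood (Murphy and van der Vaart, 2000). Multiplying two population-level nuisance errors leaves a term $d/n$. We avoid it by measuring errors from the solutions of the clean *empirical* problem.

Rubinstein and Hopkins (2025) use a first-order-plus-product expansion to certify stability under deletions, and Azar, Feldman and Nadler (2025) analyze deletions on random data. These works study how least squares reacts to removing samples, while our estimator must undo insertions. Brown et al. (2024) use residual filtering for private least squares.

## 7 Conclusion

For a single regression coefficient, the computational price of robustness at linear sample size is $\kappa\epsilon$, the square of the price for the whole vector. For well-conditioned designs there is no information–computation gap. Our lower bounds apply to low-degree and SQ methods, and they are not unconditional bounds on running time. We do not determine the dependence on large $\kappa$ when both $\epsilon\gg d^{-1/2}$ and $n\gtrsim\epsilon^2d^2$.

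# Appendix

## A Analysis of the Filter

Call scores $f$ *safe* if $\operatorname{top}_w(f)>0$ and every set $S$ of at most $k$ uncorrupted indices satisfies $\sum_Sw_if_i\le\operatorname{top}_w(f)/2$.

Let $\delta_i=1-w_i$ for $i\notin B$ and $\delta_i=1$ for $i\in B$. Thus $\delta_i$ is the weight that clean sample $i$ has lost.

**Lemma 1.** *As long as all updates use safe scores, $\sum_i\delta_i\le2k$ and there are at most $2k$ updates.*

*Proof.* An update removes weight proportional to $w_if_i$ on its maximizing set. By safety, at least half of this comes from $B$. Hence
$$\sum_{i\notin B}(1-w_i)\le\sum_{i\in B}(1-w_i)\le k.$$
This bounds both $\sum_i\delta_i$ and the total removed weight by $2k$. Every update sets a new weight to zero, which bounds the number of updates. ∎

Such a vector $\delta$ is a convex combination of indicators of sets of size at most $2k$. Assumption 1 therefore also holds for $\delta$-weighted sums. In particular, $M_w\succeq(1-\rho)M_x$. Lemmas 2 and 3 assume $\sum_i\delta_i\le2k$ and prove that the next update is safe, so they apply throughout the run by induction.

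### A.1 The Covariate Test

**Lemma 2.** *Suppose Assumption 1(a) holds with $\rho\le1/32$, and Assumption 2 holds. If Test 1 fires, its scores are safe. If it does not, then*
$$\sum_Bw_i\tilde x_i\tilde x_i^\top\preceq KM_x,\qquad \sum_Bw_i\tilde z_i\tilde z_i^\top\preceq KM_z.\tag{2}$$
*For the exhaustive test of Section 5, the same holds with $K=1$ and without Assumption 2.*

*Proof.* It suffices to treat $x$.

*Spectral version.* Any $k$ clean scores sum to at most $\rho\|v\|_{M_x}^2$. If the test fires, then $\operatorname{top}_w(f)>(1-\rho)\|v\|_{M_x}^2/2$, which proves safety. Otherwise the clean samples supply at least half of $v^\top M_wv$. Then $\lambda_{\max}(M_w)\le2\lambda_{\max}(M_x)$, so $M_w\preceq KM_x$.

*Sparse version.* Suppose the test fires. Write $U_{ij}=p_i^\top p_j$ and $N=\sum_iq_ip_i^\top$, so that $\|N\|_F^2=\lambda$ and $Q=NN^\top/\lambda$. Split $N=N_B+N_G$ into its corrupted and uncorrupted terms. Since $M_w\succeq(1-\rho)M_x$,
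$$\|N_G\|_F^2\le\frac1{1-\rho}\sum_{i,j\notin B}\sqrt{w_iw_j}\,\Pi_{ij}U_{ij}\le\frac1{31}.$$
The last step uses Assumption 2. For the exhaustive test, the sum is at most $\rho$ by Assumption 1(a), so the bound still holds.

We have $w_if_i=\|N^\top q_i\|^2/\lambda$ and $\sum_i\|p_i\|^2\le1$. Cauchy–Schwarz gives
$$\Big(\sum_Bw_if_i\Big)^{1/2}\ge\frac{\langle N,N_B\rangle}{\sqrt\lambda}\ge\sqrt\lambda-\|N_G\|_F>\frac12.$$
Thus $\operatorname{top}_w(f)>1/4$. Since $Q\succeq0$ has trace one, any $k$ clean scores sum to at most $\rho/(1-\rho)<1/8$. The scores are safe.

Now suppose the test does not fire. For a unit vector $p$ supported on $B$, the matrix $pp^\top$ is feasible. Hence $\sum_Bq_iq_i^\top\preceq I/2$. The corrupted part of $M_w$ is therefore dominated by its uncorrupted part, and so by $M_x$. ∎

### A.2 The Residual Tests

In Test 2, put $\Delta=b-h\beta^\circ$ and
$$D=\|\Delta\|_{M_x},\quad R=|h|\|r^\circ\|,\quad E=\sqrt\nu R,\quad T=\operatorname{top}_w(r^2),\quad W=\langle w,r^2\rangle^{1/2}.$$
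In Test 3, define the same quantities from $\Delta=\tau-g\tau^\circ$, $M_z$, $|g|\|a^\circ\|$ and $a$.

**Lemma 3.** *Assume the hypotheses of Theorem 1, and that Test 1 does not fire. If Test 2 or Test 3 fires, its scores are safe. If it does not, then*
$$\sqrt T\le3E,\qquad D\le\frac{8\sqrt K}{\alpha}E,\qquad \sqrt\rho\,D\le\frac E5.\tag{3}$$

*Proof.* Consider Test 2. On the clean samples, let $u_i=hy_i-x_i^\top b=hr_i^\circ-x_i^\top\Delta$. Then $u_i=r_i$ for $i\notin B$, and $\sum_iz_iu_i=-A\Delta$. Combining this with the weighted equations gives
$$A\Delta=\sum_Bw_i\tilde z_ir_i-\sum_i\delta_iz_iu_i.\tag{4}$$
For Test 3, take $u_i=z_i^\top\tau=ga_i^\circ+z_i^\top\Delta$. The corresponding identity is
$$A^\top\Delta=\sum_i\delta_ix_iu_i-\sum_Bw_i\tilde x_ia_i.$$
The rest of the argument is the same with $x$ and $z$ exchanged, so we continue with Test 2.

Assumption 1 gives $(\sum_i\delta_iu_i^2)^{1/2}\le E+\sqrt\rho D$. The same bound holds for $(\sum_Su_i^2)^{1/2}$ when $|S|\le k$. Take the $M_z^{-1}$-norm of (4), and apply Cauchy–Schwarz and (2):
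$$\alpha D\le\sqrt{KT}+\sqrt\rho\,(E+\sqrt\rho D).$$
Since $\rho\le\alpha/2$, $\rho\le K$ and $\sqrt{K\rho}\le\alpha/40$,
$$D\le\frac{2\sqrt K}{\alpha}(\sqrt T+E),\qquad \sqrt\nu D\le\sqrt\rho D\le\frac{\sqrt T+E}{20}.\tag{5}$$
The triangle inequality also gives
$$\sqrt{1-\nu}\,R-D\le W\le R+D+\sqrt T.\tag{6}$$
Note that $\nu\le1/1600$.

If the test fires, then
$$\sqrt T>2\sqrt\nu W\ge1.98E-(\sqrt T+E)/10.$$
Thus $E<0.59\sqrt T$, and $E+\sqrt\rho D<0.67\sqrt T<\sqrt{T/2}$. The scores are safe.

If it does not fire, then
$$\sqrt T\le2\sqrt\nu W\le2E+(\sqrt T+E)/10+\sqrt T/20.$$
Hence $\sqrt T\le3E$, and (5) gives the rest of (3). ∎

### A.3 Proof of Theorem 1

By Lemmas 1–3, the algorithm stops after at most $2k$ updates, and (3) then holds for both residual tests. If $h=0$, then $E=0$, so $D=0$ and $b=0$. This contradicts $(b,h)\ne0$. Likewise $g\neq0$.

Rescale to $h=g=1$, and use subscripts $r$ and $a$ for the two tests. Multiplying (4) by $(\tau^\circ)^\top$ gives
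$$\hat\theta-\theta^\circ=\sum_Bw_ia_ir_i-\sum_Bw_i(\tilde z_i^\top\Delta_a)r_i-\sum_i\delta_ia_i^\circ u_i.$$
By Cauchy–Schwarz, (2) and (3),
$$|\hat\theta-\theta^\circ|\le\sqrt{T_aT_r}+\sqrt KD_a\sqrt{T_r}+E_a(E_r+\sqrt\rho D_r)\le\Big(9+\frac{24K}{\alpha}+\frac65\Big)E_aE_r.$$
This proves the first claim, since $K/\alpha\ge1$. The second follows from (3) and (6). ∎

## B Asymptotic Coverage

Write $\omega_i=(x_i,y_i)$, and let $\Gamma$ be its covariance.

**Lemma 4.** *If $n\ge C(d+L)$, the following hold together with probability at least $1-e^{-L}/2$.*

- **(G1)** $0.9\,\Gamma\preceq\frac1n\sum_i\omega_i\omega_i^\top\preceq1.1\,\Gamma$.
- **(G2)** *For every nonempty $S$, $\sum_Sx_ix_i^\top\preceq C\big(|S|\log(en/|S|)+d+L\big)\Sigma$.*
- **(G3)** *For every $t\ne0$, at most $0.4n$ samples have $|t^\top\omega_i|\le\|t\|_\Gamma/2$, and at least $0.65n$ have $|t^\top\omega_i|\le\|t\|_\Gamma$.*
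- **(G4)** *$\Pi_{ii}\le C(d+\Lambda)/n$, and $|\Pi_{ij}|\le C\sqrt{(d+\Lambda)\Lambda}/n$ for $i\ne j$.*

*Proof.* A standard Gaussian $m\times d$ matrix has norm at most $\sqrt m+\sqrt d+t$, except with probability $e^{-t^2/2}$. For $m\ge d$, its least singular value is at least $\sqrt m-\sqrt d-t$, with the same failure bound. This gives (G1), and a union bound over subsets gives (G2).

The two events in (G3) have probabilities below $0.39$ and above $0.68$. Slabs have VC dimension $O(d)$, so (G3) follows from the VC inequality.

The diagonal bound in (G4) follows from (G1) and chi-squared tails. The law of $\Pi$ is invariant under orthogonal conjugation. Hence the off-diagonal part of row $i$ is spherically symmetric in $\mathbb R^{n-1}$, and its squared norm is at most $\Pi_{ii}$. Spherical concentration and a union bound give $|\Pi_{ij}|\le C\sqrt{\Pi_{ii}\Lambda/n}$. ∎

**Proof of Theorem 2.** Take $L=\log n$. For small $c_0$ and large $n$, (G1) and (G2) give Assumption 1(a) with $\rho=1/1600$. Since $k\sqrt{\log n/n}\to0$, (G4) gives Assumption 2 with $K=1$.

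Rotating the clean data matrix in $\mathbb R^n$ preserves its law and rotates $r^\circ$ and $a^\circ$. Each of these vectors therefore has a uniformly distributed direction. With probability tending to one, all squared coordinates of both unit directions are at most $6\log n/n$. This gives Assumption 1(b).

Theorem 1 now yields $|\hat\theta-\theta^\circ|/\mathrm{se}^\circ\le35\nu\sqrt n\to0$ and $\widehat{\mathrm{se}}/\mathrm{se}^\circ\to1$. Finally, $(\theta^\circ-\theta^*)/\mathrm{se}^\circ$ has the $t_{n-d}$ distribution, and Slutsky's lemma completes the proof. ∎

## C The Sharp Rate

We prove Theorem 3 on the event of Lemma 4. The constant $H$ is fixed first, and $c_0$ is then taken small enough.

Lemma 2 applies with $1\le K\le3\bar\kappa$. For the spectral version this follows from (G1) and (G2). For the sparse version we also use (G4), noting that $\epsilon\ge1/n$ forces $\Lambda\le\sqrt{c_1}\,n$. By Cauchy–Schwarz, the final weights satisfy, for all $v$,
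$$\sum_Bw_i|\tilde x_i^\top v|\le n\sqrt{2K\epsilon}\,\|v\|_\Sigma,\qquad \sum_i\delta_i|x_i^\top v|\le2n\sqrt\epsilon\,\|v\|_\Sigma.\tag{7}$$

**Step 1: the pilot solutions.** Each pilot minimizes $\sum_iw_i|t^\top\tilde\omega_i|$ over an affine space, either $\{(-b,1)\}$ or $\{(\tau,0):c^\top\tau=1\}$. The least $\Gamma$-norms in these spaces are $\sigma_r=\sigma$ and $\sigma_a=1/\|c\|_{\Sigma^{-1}}$.

Fix $j\in\{r,a\}$. Let $t^*$ attain $\sigma_j$, and write the pilot as $\hat t=t^*+(v,0)$. Optimality and the triangle inequality give
$$\sum_{i\notin B}w_i|x_i^\top v|\le2\sum_i|\omega_i^\top t^*|+\sum_Bw_i|\tilde x_i^\top v|.$$
By (G3), the left side is at least $(0.6n-2k)\|v\|_\Sigma/2\ge n\|v\|_\Sigma/4$. By (G1) and (7), the right side is at most $3n\sigma_j+n\|v\|_\Sigma/8$. Thus $\|\hat t\|_\Gamma\le25\sigma_j$.

By (G3), the observed median lies in $[\|\hat t\|_\Gamma/2,\|\hat t\|_\Gamma]$. Therefore
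$$\sigma_j\le\|\hat t\|_\Gamma\le\hat\sigma_j\le100\sigma_j.\tag{8}$$
In particular, $\|\hat b-\beta^*\|_\Sigma\le\hat\sigma_r$, $\|\hat\tau\|_\Sigma\le\hat\sigma_a$ and $\hat s\le100s$. Also $|\theta_0-\theta^*|\le\hat\sigma_r/\sigma_a\le100\hat s$, so $\theta^*\in I$.

For a vector $v$, write $|v|_*=\|v\|_\Sigma/\hat\sigma_r$. Every argument of $\hat G$ is within $101\hat s$ of $\theta_0$. Every starting point therefore satisfies $|b-\beta^*|_*\le102$.

**Step 2: the clean objective.** Let $F$ be $F_w$ computed on the clean data with unit weights, and let $\mathcal E=\{b:|b-\beta^*|_*\le600\}$. Everywhere,
$$|F_w-F|\le4H^2\epsilon\le1.\tag{9}$$
For $b\in\mathcal E$, (G1) bounds the mean squared clean residual by $10^6\hat\sigma_r^2$. So at most $4\cdot10^6n/H^2$ residuals exceed $H\hat\sigma_r/2$ in absolute value. For large $H$ and small $c_0$, (G2) bounds the sum of $x_ix_i^\top$ over these samples by $0.1n\Sigma$. All other samples have cosine at least $0.87$. Hence
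$$v^\top\nabla^2F(b)\,v\ge(0.87\cdot0.9-1.87\cdot0.1)|v|_*^2\ge\tfrac12|v|_*^2\qquad(b\in\mathcal E).\tag{10}$$

The inequality $1-\cos t\le t^2/2$ and (G1) give $F(b)\le1+|b-\beta^*|_*^2$. Apply (10) at the midpoint of $b$ and $\beta^*$, and use $F\ge0$. This gives
$$F(b)\ge|b-\beta^*|_*^2/8-1\qquad(b\in\mathcal E).\tag{11}$$
Define $G(\theta)=\min\{F(b):b\in\mathcal E,\ c^\top b=\theta\}$.

**Step 3: accuracy of the computed values.** We have $\nabla^2F_w\preceq P$ and
$$\tfrac12|v|_*^2\le\|v\|_P^2\le4K|v|_*^2.$$
Each step lowers $F_w$ by at least $\|p\|_P^2/2$. Initially $F_w\le102^2+2$, and always $F_w\ge0$. So there are $O(1/\epsilon)$ steps, each with $|p|_*\le205$.

By (9) and (11), an iterate lying in $\mathcal E$ has $|b-\beta^*|_*\le300$. The next iterate then also lies in $\mathcal E$. By induction, all iterates do.

At the final iterate, for every $v$ with $c^\top v=0$,
$$|\nabla F_w(b)^\top v|=|p^\top Pv|\le2\sqrt{K\epsilon}\,|v|_*.$$
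Since sine is bounded by one, (7) gives
$$|(\nabla F-\nabla F_w)(b)^\top v|\le4H\sqrt{K\epsilon}\,|v|_*.$$
The clean gradient along the constraint thus has norm $O(\sqrt{K\epsilon})$. By (10), $F(b)-G(\theta)$ is nonnegative and at most the square of this norm. Together with (9),
$$|\hat G(\theta)-G(\theta)|\le CK\epsilon.\tag{12}$$

**Step 4: locating the target.** For $\theta\in I$, let $\Psi(\theta)=G(\theta+\hat s)-G(\theta-\hat s)$. Put $m=(\sigma_a/\hat\sigma_r)^2$.

Since $m(c^\top v)^2\le|v|_*^2$, (10) shows that $F(b)-m(c^\top b-\theta^*)^2/4$ is convex on $\mathcal E$. Partial minimization shows that $G(\theta)-m(\theta-\theta^*)^2/4$ is convex. For $\theta'>\theta$ in $I$, it follows that
$$\Psi(\theta')-\Psi(\theta)\ge m\hat s(\theta'-\theta)\ge10^{-4}(\theta'-\theta)/\hat s.\tag{13}$$

By (8), the pair $(\hat\sigma_r,\hat\sigma_a)$ lies in a deterministic set of at most $49$ values. Fix one such value. Then $\Psi(\theta^*)$ is a function of the clean sample alone.

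Negating every $\xi_i$ and reflecting $b$ about $\beta^*$ preserves $F$ and $\mathcal E$, and exchanges the slices $c^\top b=\theta^*\pm\hat s$. Hence $\mathbb E\Psi(\theta^*)=0$. Replacing one sample changes $\Psi(\theta^*)$ by at most $4H^2/n$. By McDiarmid's inequality and a union bound, with probability at least $1-e^{-L}/2$, all the possible pairs satisfy
$$|\Psi(\theta^*)|\le C\sqrt{L/n}.\tag{14}$$

By (12)–(14), bisection moves toward $\theta^*$ whenever its midpoint is farther than $\eta=C\hat s(K\epsilon+\sqrt{L/n})$ from $\theta^*$. Its left endpoint thus stays at most $\theta^*+\eta$, and its right endpoint stays at least $\theta^*-\eta$. Therefore $|\tilde\theta-\theta^*|\le\eta+\hat s/n$, which proves Theorem 3. ∎

## D The Lower Bound

We prove Theorem 4. Replacing $\kappa$ by $\min\{\kappa,1/\epsilon\}$, we may assume $8\le\kappa\le1/\epsilon$. Put $V=1-4/\kappa\ge1/2$ and $\mu^2=\epsilon/64$. Write $x=(x_1,x')$ and $\zeta=(x_1+y)/\sqrt2$.

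**The clean model.** Let $(x_1,y)\sim N(0,I_2)$ and
$$v^\top x'=\mu\zeta+\sqrt{1-V}\,Z.$$
Here $Z$ and the component of $x'$ orthogonal to $v$ are independent standard Gaussians, also independent of $(x_1,y)$.

The covariance of $(x_1,v^\top x')$ has trace at most $2$, determinant at least $4/\kappa$, and a diagonal entry equal to $1$. The other eigenvalues of $\Sigma$ equal $1$. So $\Sigma$ has condition number at most $\kappa$.

Let $g=\mu^2/(2(1-V))=\kappa\epsilon/512$. Given $x'$, the precision matrix of $(x_1,y)$ has diagonal entries $1+g$ and off-diagonal entry $g$. Thus
$$\theta^*=-\frac g{1+g},\qquad s^2=\frac{1+2g}{(1+g)^2}\le1,$$
and $|\theta^*|\ge\kappa\epsilon/1024$.

**The corruption.** Define $P_v$ in the same way, but with $v^\top x'=\sqrt V\,U+\sqrt{1-V}\,Z$. Given $\zeta$, the variable $U$ is drawn independently as follows. Put $m=\mu\zeta/\sqrt V$ and $p=\epsilon/8+2m^2$.

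If $p>1/2$, let $U$ be a uniform sign. Otherwise let $U=m$ with probability $1-p$ and $U=Y/\sqrt p$ with probability $p$, where
$$\mathbb EY=-\frac{(1-p)m}{\sqrt p},\qquad \mathbb EY^2=1-(1-p)m^2,\qquad \mathbb EY^3=-\sqrt p(1-p)m^3.$$
These numbers are bounded by one in absolute value, and they prescribe the variance $m_2=1-(1-p)m^2/p\ge1/2$. Let $m_3$ be the prescribed third central moment. A two-point law has these moments: its centered atoms are the roots of $t^2-(m_3/m_2)t-m_2$. In particular, $|Y|\le C$.

In both cases, the first three conditional moments of $U$ are $0,1,0$. Also $\mathbb P(U\ne m)\le2\,\mathbb Ep\le3\epsilon/8$, and $U=m$ reproduces the clean model. This proves part 1.

**Hermite coefficients.** Let $h_j$ be the orthonormal Hermite polynomials. Then
$$\ell_v:=\frac{dP_v}{dP_0}=\sum_{j\ge0}V^{j/2}\,\mathbb E[h_j(U)\mid\zeta]\,h_j(v^\top x').$$
Put $b_j=V^j\,\mathbb E\big[\mathbb E[h_j(U)\mid\zeta]^2\big]$. We have $b_0=1$, $b_1=b_2=b_3=0$ and
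$$\mathbb E_{P_0}[\ell_v\ell_{v'}]=\sum_jb_j(v^\top v')^j.$$

The formula $\sqrt{j!}\,h_j(t)=\mathbb E(t+\mathrm iZ)^j$ gives $|h_j(t)|\le3^j\max\{1,|t|\}^j$. Hence $|\mathbb E[h_j(U)\mid\zeta]|\le3^j+C^jp^{1-j/2}$. Since $p\ge\epsilon/8$,
$$b_j\le C^j\epsilon^{2-j}\qquad(j\ge4).\tag{15}$$
Cramér's inequality $|h_j(t)|\le1.09\,e^{t^2/4}$, with $|U|\le C/\sqrt\epsilon$ and $1-V\ge4\epsilon$, gives
$$b:=\sum_jb_j\le e^{C/\epsilon}.$$
In particular, the expansion of $\ell_v$ converges in $L^2(P_0)$.

**Part 2.** Expand the $n$-sample likelihood ratio, averaged over $v$. Terms of total Hermite degree above $D$ in the $x'$-variables are orthogonal to $f$. By Cauchy–Schwarz, the squared difference of means is at most $\operatorname{Var}_{P_0}f$ times
$$\sum_{q=4}^D\mathbb E(v^\top v')^q\sum_{j_1+\dots+j_n=q}\ \prod_ib_{j_i},$$
where $v,v'$ are independent and uniform. We have $0\le\mathbb E(v^\top v')^q\le(q/(d-1))^{q/2}$.

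A nonzero product has $l\le q/4$ nonzero indices, and by (15) it is at most $C^q\epsilon^{2l-q}$. There are at most $2^q$ compositions of $q$, and at most $n^l$ placements of a composition with $l$ parts. The hypothesis $d\le n\le\epsilon^2d^2$ implies $n\epsilon^2\ge1$. So the inner sum is at most $(2C/\epsilon)^q(n\epsilon^2)^{q/4}$.

The total is therefore at most
$$\sum_{q\ge4}\Big(\frac{CD^2n}{\epsilon^2d^2}\Big)^{q/4}=O\Big(\frac{D^2n}{\epsilon^2d^2}\Big),$$
which proves part 2.

**Part 3.** By spherical concentration, there are $\lceil e^D\rceil$ unit vectors whose pairwise inner products are $O(\sqrt{D/d})$ in absolute value. Since $D\le c_0\epsilon^2d$, (15) shows that distinct members satisfy
$$|\mathbb E_{P_0}(\ell_v-1)(\ell_{v'}-1)|\le\gamma:=\frac{C'D^2}{\epsilon^2d^2}$$
for a universal constant $C'\ge1$.

Fix a query $\varphi$. Suppose $J\ge1$ members have $\mathbb E_{P_v}\varphi-\mathbb E_{P_0}\varphi>\sqrt{2\gamma}$. Summing over them and applying Cauchy–Schwarz gives $2\gamma J^2\le Jb+J^2\gamma$, so $J\le b/\gamma$. The same holds for the opposite sign.

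At tolerance $\sqrt{2\gamma}$, the answer $\mathbb E_{P_0}\varphi$ is thus valid for all but $2b/\gamma\le e^{D/4}$ members. The last inequality uses $D\ge C(1/\epsilon+\log d)$.

Now fix the algorithm's random bits and answer every query as under $P_0$. After $e^{D/2}$ queries, the transcript is still valid for all but an $e^{-D/4}$ fraction of the members. Averaging over the random bits and the members shows that the algorithm cannot succeed with probability $2/3$ under both $P_0$ and every $P_v$. ∎
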